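# WHEN LOCALIZATION OVERESTIMATES LOCAL MODEL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local learning coefficient (LLC) measures the complexity of a model near a solution. It is estimated by sampling under a penalty that keeps the parameters close to that solution. Recent work identifies penalty strengths for which the measurement is consistent, and in its counterexamples an invalid strength always makes the measurement too small. We ask whether excessive localization can make it too large. The answer depends on the number $d$ of parameters. For $d\le3$ it cannot: for every analytic loss and localizer, the limiting measurement never increases from one power-law localization regime to the next. For every $d\ge4$ it can. With Gaussian localization, the worst-case ratio of the measurement to the LLC lies between $(d-1)/2$ and $d/2$. With general analytic localizers the ratio is unbounded, even for a regular model. Moreover, every positive step function with rational data describes the regimes of some polynomial model, after a rescaling of the localization exponent. The low-dimensional guarantee rests on a real version of the Kollár–Shokurov connectedness theorem. Overestimation also occurs in ordinary networks: we give a tanh network of width 200 whose LLC is at most $10.25$ and whose measurement converges to $46$.

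## 1 INTRODUCTION

Neural networks with the same loss can differ greatly in how many nearby parameters perform equally well. Singular learning theory (SLT) quantifies this difference by a volume exponent (Watanabe, 2009). Its local version, the LLC, is estimated by sampling at inverse temperature $t$ under a Gaussian penalty of strength $\gamma$ centered at the solution (Lau et al., 2025).

Anonymous (2027) shows that the resulting measurement converges to the LLC when $\gamma$ grows faster than $\log t$ and more slowly than every power of $t$. For $\gamma=t^a$, that work finds a sequence of regimes in $a$, each with its own stable value. Only the first value is identified. The later regimes matter because one finite pair $(t,\gamma)$ lies on both admissible and power-law schedules. For example, the primary setting of its network experiments has $\log\gamma/\log t\approx0.42$.

The available evidence suggests that the error has a sign. Both boundary counterexamples of Anonymous (2027) underestimate the LLC, and stronger localization lowers the estimate in both of its network experiments. For a quadratic loss the reason is simple: the penalty takes over directions that the loss would otherwise constrain. If this held in general, every later regime would give a lower bound on the LLC.

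We determine in which dimensions it holds and how badly it can fail. Our contributions are the following.

- **Exact dimension threshold.** Excessive localization is one-sided for all analytic models if and only if $d\le3$.
- **Size of the failure.** For $d\ge4$, we determine the worst-case inflation factor of Gaussian localization to within $1/2$. No finite factor exists for general analytic localizers.
- **Shape of the failure.** The regimes can follow any prescribed positive rational pattern. In two-layer tanh networks, the inflation factor can grow with the width.

## 2 RELATED WORK

**Localization in LLC estimation.** Lau et al. (2025) introduce the localized estimator, and Cai (2026) computes its finite-scale dependence on the localization radius in small examples. The closest work is Anonymous (2027), from which we take the joint resolution of loss and localizer, the chartwise linear programs, and their intercepts. That work gives no ordering of the intercepts and no bound on them in terms of the LLC.

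**Real and complex thresholds.** The LLC is a real log canonical threshold. Real thresholds can exceed complex ones (Saito, 2007), and they fail semicontinuity and inversion of adjunction (Varchenko, 1976; Jaudon, 2026). Our basic counterexample adapts the mechanism of Varchenko's, in which a small real sphere emerges from a definite quadratic form. Functions of two variables are known to behave well (Varchenko, 1976; Phong et al., 1999; Collins, 2018). Our positive result concerns joint sublevel sets of two functions and extends to three variables.

**Dual complexes.** Over $\mathbb C$, the Kollár–Shokurov theorem says that the divisors of nonpositive log discrepancy form a connected set near each fiber of a resolution (Kollár & Mori, 1998, Theorem 5.48). De Fernex et al. (2017) study dual complexes through the minimal model program, and Nicaise & Xu (2016) apply this to sublevel sets of weight functions. Lemma C.1 adapts their method. Our additional step transfers connectedness to the real points.

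In summary, earlier work identifies the valid regime and supplies tools over $\mathbb C$. We describe the remaining regimes for real models.

## 3 PROBLEM SETUP

**Localized measurement.** We place the target solution at $w^*=0$, an interior point of $\mathcal W\subset\mathbb R^d$. The excess loss $K$, localizer $q$, and background density $\omega$ are nonnegative measurable functions on $\mathcal W$. The Gaussian localizer is $q(w)=\|w\|^2/2$. Following Anonymous (2027), we set

$$Z(t,\gamma)\triangleq\int_{\mathcal W}e^{-tK-\gamma q}\,\omega\,dw,\qquad \Lambda(t,\gamma)\triangleq\frac{t}{Z(t,\gamma)}\int_{\mathcal W}Ke^{-tK-\gamma q}\,\omega\,dw .$$

The LLC $\lambda$ is defined by $\operatorname{Vol}\{w\in U\mid K\le\epsilon\}=\epsilon^{\lambda+o(1)}$ for every sufficiently small neighborhood $U$ of $0$.

**Assumption 1** (Analytic setting). *Near $0$, the functions $K$ and $q$ are real analytic, $K$ is not identically zero, and $\omega$ is continuous and positive. We have $K(0)=q(0)=0$, $\inf_{\|w\|\ge\delta}q>0$ for every $\delta>0$, and $\int e^{-\bar\gamma q}\omega<\infty$ for some $\bar\gamma$.*

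This assumption is in force throughout.

**Localization profile.** For $\ell,\eta>0$, we define the joint volume exponent

$$\mathcal E(\ell,\eta)\triangleq\lim_{T\to\infty}-\frac1T\log\operatorname{Vol}\{K\le e^{-T\ell},\ q\le e^{-T\eta}\}.\tag{1}$$

Then $\chi(a)\triangleq\mathcal E(1,a)$ is the combined decay exponent of Anonymous (2027). We call its intercept

$$c(a)\triangleq\chi(a)-a\chi'(a)=\partial_\ell\mathcal E(1,a)$$

the *localization profile*. Statements about $c$ refer to points where $\chi$ is differentiable.

**Example 1** (A regime that reads too high). Let $K(x,z)=(\|x\|^2-z^4)^2$ with $x\in\mathbb R^3$, and use the Gaussian localizer. The zero set is a hypersurface, and $\lambda=1/2$. For $1/4<a<1/2$, the localizer makes $z^4$ invisible at loss scale $1/t$. The loss then acts as $\|x\|^4$, and $c(a)=3/4$. Lemma E.1 gives the computation.

**Overestimation problem.** Let $I_d$ be the supremum of $c(a)/\lambda$ over all $a$ and all pairs $(K,q)$ in dimension $d$. Let $I_d^{\mathrm G}$ be the same supremum for the Gaussian localizer. We want to determine these inflation factors and the possible shapes of $c$.

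## 4 OVERESTIMATION THEORY

We first connect the profile to the measurement and then study its sign, size, and shape. The proofs are in Appendices B–E.

**The profile is what is measured.**

**Proposition 1** (Limit in each regime). *The limit (1) exists. It is continuous, positively homogeneous, nondecreasing in each variable, and piecewise linear with finitely many rational pieces. We have $\chi(0+)=\lambda$, so $c(a)=\lambda$ for small $a$. For all but finitely many $a>0$,*
$$\lim_{t\to\infty}\Lambda(t,t^a)=c(a).$$

*Remark.* The piecewise structure is due to Anonymous (2027), whose Appendix D derives the limit under an extra hypothesis on derivatives of a remainder. We remove that hypothesis.

**One-sidedness in low dimension.** The exponent $\chi$ is a minimum of convex functions, one for each chart. The profile rises exactly where this minimum has a concave corner. With at most three parameters, the charts always fit together so that no such corner appears.

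**Theorem 2** (No overestimation for $d\le3$). *If $d\le3$, then $\mathcal E$ is convex for every pair $(K,q)$. Consequently, $c$ is nonincreasing, $c(a)\le\lambda$, and $I_d=I_d^{\mathrm G}=1$.*

*Remark.* The proof compares a complex resolution with its real points. In dimension three, a triple intersection of exceptional divisors consists of points, and a point fixed by conjugation is real. In dimension four, it consists of curves, and a curve preserved by conjugation can have no real point. Example 1 shows that the conclusion then fails.

**Worst-case inflation.**

**Theorem 3** (Overestimation for $d\ge4$). *For every $d\ge4$,*
$$\frac{d-1}{2}\le I_d^{\mathrm G}\le\frac d2,\qquad I_d=\infty .$$
*The second equality holds even if $K$ is restricted to the regular loss $\|w\|^2$.*

*Remark.* Under Gaussian localization, every regime therefore brackets the LLC by $2c(a)/d\le\lambda\le\chi(a)$. Gaussian and general analytic localizers share the same consistency theorem, but an arbitrary analytic localizer gives no such lower bound outside the valid regime.

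For Gaussian localization, only degenerate directions count.

**Corollary 4** (Hessian nullity). *Let $q$ be Gaussian, and let the Hessian of $K$ at $0$ have rank $d_1$ and nullity $d_0$. If $d_0\le3$, then $c$ is nonincreasing. If $d_0\ge4$, then $c(a)-d_1/2\le(d_0/2)(\lambda-d_1/2)$.*

**Possible profiles.** By Proposition 1, a profile is a step function with rational values and breakpoints. Without a bound on $d$, its positive values obey no further pattern.

**Theorem 5** (Every positive pattern occurs). *Let $0=b_0<b_1<\dots<b_J$ and $\sigma_1,\dots,\sigma_J>0$ be rational. Let $\sigma$ equal $\sigma_j$ on $(b_{j-1},b_j)$ and $0$ on $(b_J,\infty)$. There are a positive integer $L$ and a sum of squares of polynomials $K$ whose Gaussian profile is $c(a)=\sigma(La)$. With the localizer $\|w\|^{2L}$, the same loss has profile $\sigma$.*

*Remark.* The LLC of this model is $\sigma_1$, and it can be prescribed independently of all later values. In particular, the LLC need not be the largest stable value, the smallest positive one, or the value of the widest regime.

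**Limitation and future perspective.** We do not close the gap of $1/2$ in Theorem 3. We expect the lower endpoint to be exact. Our results concern population limits at fixed exponents $a$. They do not cover the transitions between regimes, finite-$t$ error, or sampling error.

## 5 KNOWN-TRUTH NETWORK

We now ask whether overestimation occurs in a standard architecture. Consider
$$f(x;w)=\sum_{i=1}^H\alpha_i\tanh\big((1+\beta_i)x\big),\qquad K(w)=\tfrac12\,\mathbb E\big(f(X;w)-\tanh X\big)^2,$$
with $X$ uniform on $[-1,1]$. At the target $w^*$, all $\beta_i$ vanish, the first $H_0\ge1$ neurons have $\alpha_i=1/H_0$, and the others have $\alpha_i=0$. The Gaussian localizer is centered at $w^*$.

**Proposition 6** (Two-layer tanh network). *With $m=H-H_0+1$,*
$$\lambda\le\frac{H}{2m}+\frac{m+1}{4},\qquad c(a)=\frac{H_0+3}{4}\quad\text{for }\frac13<a<\frac12 .$$

*Remark.* For $H=200$ and $H_0=181$, we obtain $\lambda\le10.25$ and $c(a)=46$. Taking $m\sim\sqrt{2H}$ gives an inflation factor of at least $(1-o(1))\sqrt{H/8}$. The idle neurons can cancel errors made by the active ones, which lowers the LLC. Strong localization prevents this cancellation. The bound on $\lambda$ uses the Vandermonde structure familiar from Aoyagi & Watanabe (2005). The new point is its comparison with $c(a)$.

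## 6 CONCLUSION

Excessive localization can only lower the limiting measurement when a model has at most three parameters. From four parameters on, it can raise the measurement, by a factor of about $d/2$ for the Gaussian localizer and without bound for general localizers. A stable value obtained under strong localization is therefore not in general a conservative estimate of local model complexity.

## AI DISCLOSURE

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No numerical experiments were run. The appendices give all proofs and state the external results on which they depend.

## A NOTATION

| Symbol | Description |
|---|---|
| $\mathcal E,\ \chi,\ c$ | Joint volume exponent, its restriction to $\ell=1$, and the profile |
| $\Phi(\ell)$ | $\mathcal E(\ell,2)$ for the Gaussian localizer |
| $k_i,\ r_i,\ h_i-1$ | Vanishing orders of the loss, localizer, and Jacobian on a resolution |
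| $\mathcal D,\ \mathcal D_{\mathbb R},\ \mathcal N$ | Dual complex, its real part, and a sublevel subcomplex |
| $\mathcal K_Y$ | Canonical divisor of $Y$ |
| $f\asymp g$ | $f/g$ is bounded above and below by positive constants |

For the Gaussian localizer, homogeneity of $\mathcal E$ gives

$$\operatorname{Vol}\{\|w\|\le\rho,\ K\le\rho^\ell\}=\rho^{\Phi(\ell)+o(1)},\qquad c(a)=\Phi'(2/a),\qquad \Phi(\ell)/\ell=\chi(2/\ell).\tag{2}$$

## B RESOLVED GEOMETRY AND THE LOCALIZATION PROFILE

This appendix proves Proposition 1. Log-concavity of the monomial integrals provides the control of derivatives.

**Charts.** We resolve $Kq$ near $0$ (Hironaka, 1964) and cover the compact fiber over $0$ by finitely many coordinate cubes centered on it. We split the cubes into orthants and use a partition of unity. Up to an error $O(e^{-q_0\gamma})$ with $q_0>0$, the function $Z(t,\gamma)$ is then a finite sum of integrals

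$$\int_{[0,1]^d}\exp\big(-tA(u)u^k-\gamma B(u)u^r\big)\,C(u)\,u^{h-\mathbf 1}\,du.\tag{3}$$

Here $A,B>0$ and $C\ge0$ are continuous, $k,r\in\mathbb N_0^d$ are nonzero, and $h\in\mathbb N^d$. Each chart is injective off a null set, so (3) with $C=1$ is $O(Z(t,\gamma))$. For an index set $J$, we define

$$\mathcal E_J(\ell,\eta)\triangleq\min\{h^\top s\mid s\in\mathbb R^J_{\ge0},\ k^\top s\ge\ell,\ r^\top s\ge\eta\}.\tag{4}$$

On the open quadrant, this is either identically $\infty$ or convex and piecewise linear with rational pieces.

**Lemma B.1** (Monomial boxes). *Let $Q=\prod_j[b_j,b_j']\subset[0,1]^d$ have positive volume, let $J=\{j\mid b_j=0\}$, and set*
$$F_Q(\ell,\eta)\triangleq\int_Q\exp(-e^\ell u^k-e^\eta u^r)\,u^{h-\mathbf 1}du .$$
*Then $-T^{-1}\log F_Q(T\ell,T\eta)\to\mathcal E_J(\ell,\eta)$. If $\mathcal E_J=\mu\ell+\nu\eta$ near $(1,a)$, then for all fixed $x,y$,*
$$F_Q(T+x,aT+y)/F_Q(T,aT)\to e^{-\mu x-\nu y}.$$

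*Proof.* The substitution $u_j=e^{-s_j}$ gives the integrand $\exp(-e^{\ell-k^\top s}-e^{\eta-r^\top s}-h^\top s)$. The domain is convex, and $s_j$ is bounded exactly when $j\notin J$.

For a lower bound on $F_Q(T\ell,T\eta)$, integrate over a box of fixed size at bounded distance from $T$ times a minimizer of (4). For an upper bound, fix $\delta>0$. The region where $k^\top s<(1-\delta)T\ell$ or $r^\top s<(1-\delta)T\eta$ contributes a doubly exponentially small amount. Its complement is eventually empty if $\mathcal E_J=\infty$. Otherwise, on the complement,
$$e^{-h^\top s}\le O(1)\,e^{-(1-\delta)^2T\mathcal E_J(\ell,\eta)}e^{-\delta h^\top s}.$$
Integrating and letting $\delta\downarrow0$ proves the first claim.

The integrand is jointly log-concave in $(s,\ell,\eta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the smooth functions $-T^{-1}\log F_Q(T\ell,T\eta)$ are convex. Near $(1,a)$ they converge to a linear function, and hence their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7). Integrating $\nabla\log F_Q$ from $(T,aT)$ to $(T+x,aT+y)$ proves the second claim. □

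*Proof of Proposition 1.* The first argument of Lemma B.1 also applies with indicators in place of the exponential weights. Therefore, $\mathcal E$ is the minimum over charts of $\mathcal E_{\{1,\dots,d\}}$, which gives its stated structure. Since $r\ne0$ in each chart, $\chi(0+)$ is the least ratio $h_j/k_j$ over all charts. This is $\lambda$ (Watanabe, 2009).

After excluding finitely many $a$, all finite functions $\mathcal E_J$ from all charts are linear near $(1,a)$, and any two that agree at $(1,a)$ agree near it. Fix $\epsilon>0$. Replacing each $C$ by $C+\epsilon$ changes $Z$ by a factor $1+O(\epsilon)$. Divide the cubes into boxes on which $\log A$, $\log B$, and $\log(C+\epsilon)$ vary by at most $\epsilon$. Freeze these functions on each box, and call the resulting sum $S(\ell,\eta)$. For $(\ell,\eta)=(T+O(1),aT)$ and large $T$,
$$e^{-O(\epsilon)}S(\ell+\epsilon,\eta+\epsilon)\le Z(e^\ell,e^\eta)\le e^{O(\epsilon)}S(\ell-\epsilon,\eta-\epsilon).$$

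The sum $S$ is a finite positive combination of translates of functions $F_Q$. Boxes with $\mathcal E_J(1,a)>\mathcal E(1,a)$ are negligible. For all other boxes, $\mathcal E_J$ has gradient $(c(a),\chi'(a))$. Lemma B.1 gives $S(T+x,aT+y)/S(T,aT)\to e^{-c(a)x-\chi'(a)y}$. Letting $\epsilon\downarrow0$, we obtain
$$\log Z(bt,t^a)-\log Z(t,t^a)\to-c(a)\log b\qquad(b>0).$$
We finish as in Anonymous (2027). The left side is convex in $b$, and its derivative at $b=1$ is $-\Lambda(t,t^a)$. Hence this derivative converges to $-c(a)$. □

By continuity and monotonicity, $\mathcal E$ is unchanged when $K$ or $q$ is replaced by a comparable function. We use this without further comment.

## C PROOF OF ONE-SIDEDNESS IN LOW DIMENSION

This appendix proves Theorem 2. We reduce to polynomial ideals, show that certain subcomplexes of the complex dual complex are contractible, and deduce that their real parts are connected. Connectedness then merges the chartwise linear programs into one.

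**Polynomial reduction.** Let $d\ge2$. Since $q$ has an isolated zero, the Łojasiewicz inequality gives $q\ge C\|w\|^\theta$ near $0$ for some $C,\theta>0$. Let $\mathfrak m=(w_1,\dots,w_d)\subset\mathbb R[w]$, and fix an integer $M\ge\theta$. Let $\mathfrak a$ be generated by $\mathfrak m^M$ and the degree-$M$ Taylor polynomial of $K$. Define $\mathfrak b$ from $q$ in the same way. For the Gaussian localizer, we instead take $\theta=2$ and $\mathfrak b=\mathfrak m^2$.

Write $|\mathfrak a|$ for the largest absolute value of a finite set of generators. On real points near $0$, we have $|\mathfrak a|\asymp K+\|w\|^M$ and $|\mathfrak b|\asymp q$. Let $\mathcal E^M$ be the exponent (1) of $(|\mathfrak a|,|\mathfrak b|)$. The condition $q\le e^{-T\eta}$ forces $\|w\|^M=O(e^{-T\eta M/\theta})$, so

$$\mathcal E(\ell,\eta)=\mathcal E^M(\ell,\eta)\qquad\text{when }\ell<M\eta/\theta.\tag{5}$$

**The dual complex and its real part.** We principalize $\mathfrak a\mathfrak b$ by blowups with smooth centers that are defined over $\mathbb R$ and lie over $0$. Complexification gives a projective map $\pi:Y\to X=\mathbb C^d$ that is an isomorphism away from $0$. The fiber $E=\pi^{-1}(0)=\bigcup E_i$ is a simple normal crossing divisor, and
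$$\mathfrak a\mathcal O_Y=\mathcal O\big(-\textstyle\sum k_iE_i\big),\qquad\mathfrak b\mathcal O_Y=\mathcal O\big(-\sum r_iE_i\big),\qquad\mathcal K_Y\sim\sum(h_i-1)E_i,$$
with $k_i,r_i,h_i>0$. The exceptional components over $\mathbb R$ are smooth, so each $E_i$ is equal to or disjoint from its conjugate.

A *stratum* is a connected component of a nonempty intersection $\bigcap_{i\in J}E_i$. The dual complex $\mathcal D=\mathcal D(E)$ has one cell with vertex set $J$ for each such stratum. Conjugation acts on $\mathcal D$. It cannot exchange two vertices of a cell, so its fixed set $\mathcal D^{\mathrm{fix}}$ is the subcomplex of invariant strata.

We call a cell *real* if its stratum has a real point. The real cells form a subcomplex $\mathcal D_{\mathbb R}\subset\mathcal D^{\mathrm{fix}}$. At a real point of $E$, the components through that point are real coordinate hyperplanes. The calculation of Appendix B therefore gives

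$$\mathcal E^M=\min\{\mathcal E_J\mid J\text{ is the vertex set of a real cell}\}.\tag{6}$$

For rational $\mu,\nu\ge0$, we set $e_i\triangleq h_i-\mu k_i-\nu r_i$. Let $\mathcal N(\mu,\nu)\subset\mathcal D$ consist of the cells all of whose vertices satisfy $e_i\le0$.

**External results.** We use the terminology of Kollár & Mori (1998), where dlt means divisorial log terminal. For a dlt pair $(Y',\Delta)$, let $\Delta^{=1}$ be the sum of the components with coefficient one. The pair has simple normal crossings at the generic point of every stratum of $\Delta^{=1}$, and $\mathcal D(\Delta^{=1})$ is defined as above.

- **(F1)** Let $(Y',\Delta)$ be a $\mathbb Q$-factorial dlt pair of dimension at most three, projective and birational over $X$. A finite sequence of flips and divisorial contractions over $X$, through such pairs, makes $\mathcal K_{Y'}+\Delta$ nef over $X$ (Kollár et al., 1992; Shokurov, 1996).
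- **(F2)** Consider one such step, with $(\mathcal K_{Y'}+\Delta)$-negative extremal ray $R$. If its exceptional locus contains no stratum of $\Delta^{=1}$, then $\mathcal D(\Delta^{=1})$ is unchanged. If some component of $\Delta^{=1}$ has positive intersection with $R$, the old complex collapses to the new one (de Fernex et al., 2017, Section 3 and Theorem 19).
- **(F3)** Let $Y'\to X$ be projective and birational. If its reduced fiber over $0$ is a divisor $E'$ and $(Y',E')$ is dlt, then $\mathcal D(E')$ is contractible (de Fernex et al., 2017, Theorems 2 and 3). In particular, $\mathcal D$ is contractible.
- **(F4)** The fixed set of a simplicial involution on a finite contractible complex has the $\mathbb F_2$-homology of a point (Smith's theorem; Bredon, 1972, Chapter III). This applies to our complexes after barycentric subdivision.

**Lemma C.1** (Complex sublevel sets). *If $d\in\{2,3\}$, every nonempty $\mathcal N(\mu,\nu)$ is contractible.*

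*Proof.* A multiple of $-\sum(\mu k_i+\nu r_i)E_i$ is globally generated. By Bertini's theorem, this divisor is $\mathbb Q$-linearly equivalent to an effective $G$ with coefficients below one such that $(Y,E+G)$ is a simple normal crossing dlt pair. Then
$$\mathcal K_Y+E+G\sim_{\mathbb Q}\textstyle\sum e_iE_i .$$
Apply (F1) to $(Y,E+G)$. On an intermediate model $Y'$, primes denote pushforwards, and $E'_-$ is the sum of the surviving $E_i'$ with $e_i\le0$. Initially, $\mathcal D(E'_-)=\mathcal N(\mu,\nu)$. We show that each step preserves its homotopy type.

Let $R$ be the ray of a step, so that $\sum e_i(E_i'\cdot R)<0$. For small rational $\epsilon>0$, put
$$\Delta=E'_-+(1-\epsilon)(E'-E'_-)+G'.$$
The pair $(Y',\Delta)$ is dlt, $\Delta^{=1}=E'_-$, and $R$ is $(\mathcal K_{Y'}+\Delta)$-negative. Thus the same map is a step for $(Y',\Delta)$. By (F2), we may assume that its exceptional locus contains a stratum $W$ of $E'_-$.

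If $E_i'\cdot R<0$, then $E_i'$ contains every contracted curve and hence contains $W$. The divisor $E'$ has simple normal crossings at the generic point of $W$, so $E_i'$ is one of the components that define $W$. Therefore $e_i\le0$, and the term $e_i(E_i'\cdot R)$ is nonnegative. Since the whole sum is negative, some $i$ has $E_i'\cdot R>0$ and $e_i<0$. Now (F2) shows that the step collapses $\mathcal D(E'_-)$.

On the final model, $\sum e_iE_i'$ is exceptional and nef over $X$. By the negativity lemma (Kollár & Mori, 1998, Lemma 3.39), its coefficients are nonpositive. Hence $E'=E'_-$, and this divisor is nonempty because $\mathcal N(\mu,\nu)$ is. Since $X$ is smooth, the exceptional locus of $Y'\to X$ has pure codimension one. It is the fiber over $0$, so that fiber is $E'$. We conclude by (F3). □

The next lemma is where the bound on the dimension is essential.

**Lemma C.2** (Real connectedness). *Let $d\in\{2,3\}$, and let $\mathcal N=\mathcal N(\mu,\nu)$ be nonempty.*

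*(i) Any two real vertices of $\mathcal N$ are joined by a path of real edges in $\mathcal N$.*

*(ii) If $d=2$, then $\mathcal N$ has a real vertex.*

*Proof.* We first show that $\mathcal D_{\mathbb R}$ is nonempty and connected. The set $E(\mathbb R)$ is nowhere dense in the manifold $Y(\mathbb R)$. Thus the real preimage of a closed ball about $0$ is the closure of a copy of the punctured ball. It is compact and connected. The set $E(\mathbb R)$ is the decreasing intersection of these preimages, so it is nonempty and connected. It is also the union of the finitely many closed sets $E_i(\mathbb R)$, which proves the claim.

By (F3), (F4), and Lemma C.1, both $\mathcal D^{\mathrm{fix}}$ and $\mathcal N\cap\mathcal D^{\mathrm{fix}}$ have the $\mathbb F_2$-homology of a point. Join the two given vertices by a simple edge path $\Gamma_1$ in $\mathcal N\cap\mathcal D^{\mathrm{fix}}$ and by an edge path $\Gamma_2$ in $\mathcal D_{\mathbb R}$. Their sum is a cycle in $\mathcal D^{\mathrm{fix}}$, so
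$$\Gamma_1=\Gamma_2+\partial\Sigma\pmod 2$$
for a sum $\Sigma$ of invariant two-dimensional cells. If $d=2$, there are no such cells. If $d=3$, each corresponds to a point fixed by conjugation, so the cell and its edges are real. Every edge on the right is therefore real, and so is every edge of $\Gamma_1$. This proves (i).

If $d=2$, invariant edges correspond to real points. The graph $\mathcal D^{\mathrm{fix}}$ is connected and has a real vertex, so all its vertices are real. Since $\mathcal N\cap\mathcal D^{\mathrm{fix}}$ is nonempty, (ii) follows. □

**Lemma C.3** (A single linear program). *If $d\in\{2,3\}$, then*
$$\mathcal E^M(\ell,\eta)=\max\{\mu\ell+\nu\eta\mid\mu,\nu\ge0,\ \mu k_i+\nu r_i\le h_i\text{ for every real vertex }i\}.\tag{7}$$

*Proof.* By duality, the right side is the value of (4) with $J$ equal to the set of all real vertices. By (6), it is at most $\mathcal E^M(\ell,\eta)$.

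For the reverse inequality, take a minimizer $s$ of this larger program and a rational maximizer $(\mu,\nu)$ in (7). The real vertices of $\mathcal N(\mu,\nu)$ are exactly the real vertices with $e_i=0$. By complementary slackness, they support $s$. Hence $y=\sum s_i(k_i,r_i)$ lies in the planar cone spanned by their vectors $(k_i,r_i)$, and $h^\top s=\mu y_1+\nu y_2$.

By Lemma C.2(i), a real path in $\mathcal N(\mu,\nu)$ joins a vertex of least ratio $k_i/r_i$ among them to one of greatest ratio. The cones spanned by consecutive vectors along this path cover the whole cone. Thus $y=\sum s_i'(k_i,r_i)$ for some $s'\ge0$ supported on one real edge or vertex of $\mathcal N(\mu,\nu)$. This $s'$ is feasible for that cell, and $h^\top s'=\mu y_1+\nu y_2=h^\top s$. Eq. (6) completes the proof. □

*Proof of Theorem 2.* If $d=1$, then $K\asymp|w|^k$, $q\asymp|w|^r$, and $\mathcal E=\max\{\ell/k,\eta/r\}$ is convex. If $d\in\{2,3\}$, each $\mathcal E^M$ is convex by (7), and (5) gives convexity of $\mathcal E$ as $M\to\infty$. At a breakpoint $a$ of $\chi$, the slope increases by some $\delta>0$, and the intercept decreases by $a\delta$. The first intercept is $\lambda$. □

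## D PROOF OF THE GAUSSIAN INFLATION BOUND

This appendix proves $I_d^{\mathrm G}\le d/2$ by comparing the loss with its restrictions to planes. Let $q$ be Gaussian and $d\ge3$. For a real plane $\Pi$ through $0$ on which the germ of $K$ is nonzero, let $\Phi_\Pi$ be the exponent (2) of $K|_\Pi$.

We use inversion of adjunction in the following form (Ein et al., 2003). Let $S$ be a smooth hypersurface in a smooth complex variety $X'$, with ideal $\mathcal I_S$. Let $\mathfrak c$ be a formal product of ideals with nonnegative rational exponents, none of which vanishes on $S$. If $(S,\mathfrak c|_S)$ is log canonical, then $(X',\mathcal I_S\,\mathfrak c)$ is log canonical near $S$. In the notation of Appendix C, $(X,\mathfrak a^\mu\mathfrak b^\nu)$ is log canonical exactly when $e_i\ge0$ at all vertices, real or not.

**Lemma D.1** (Restriction to a plane). *For every such $\Pi$ and every $\ell>0$, we have $\Phi(\ell)\ge\Phi_\Pi(\ell)+d-2$.*

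*Proof.* Take $M>\ell$, and apply Appendix C on $\Pi$ to the restrictions of $\mathfrak a$ and $\mathfrak b=\mathfrak m^2$. By (5) and (7), $\Phi_\Pi(\ell)=\mu\ell+2\nu$ for rational $\mu,\nu\ge0$ with $e_i\ge0$ at all real vertices.

Suppose that $e_i<0$ at another vertex. For small rational $\epsilon>0$, the complex $\mathcal N((1-\epsilon)\mu,(1-\epsilon)\nu)$ is then nonempty and has no real vertex. This contradicts Lemma C.2(ii). Hence $\mathfrak a^\mu\mathfrak m^{2\nu}$ is log canonical on the complexified plane.

Apply inversion of adjunction along a flag of linear subspaces from $\Pi$ to $\mathbb C^d$. Each hyperplane ideal is contained in $\mathfrak m$, so each step allows the exponent of $\mathfrak m$ to increase by one. Thus $(\mathbb C^d,\mathfrak a^\mu\mathfrak m^{2\nu+d-2})$ is log canonical. On the $d$-dimensional resolution, this says that $h_i\ge\mu k_i+(\nu+\frac{d-2}2)r_i$ for all $i$. Eqs. (4)–(6) give $\Phi(\ell)\ge\mu\ell+2\nu+d-2$. □

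*Proof of the upper bound in Theorem 3.* The germ of $K$ is nonzero on almost every plane. By Proposition 1, there are only countably many possibilities for $\Phi_\Pi$. Each value $\Phi_\Pi(\ell)$ is a limit of measurable functions of $\Pi$. Hence all planes in some set $\mathcal G$ of positive Haar measure have the same exponent $\Psi$.

Let $\lambda_0=\lim_{\ell\to\infty}\Psi(\ell)/\ell$. Lemma D.1 gives $\lambda_0\le\lambda$. By Theorem 2, $\Psi$ is convex, so $\Psi'\le\lambda_0$. By (2), $\Psi(\ell)\ge\lambda_0\ell$. Also $\Psi\ge2$, since the planar sublevel set lies in a disc of radius $\rho$. We define
$$\ell_*\triangleq\inf\{\ell\mid\Psi(\ell)=\lambda_0\ell\}\in(0,\infty].$$
On $(0,\ell_*)$, the function $\Psi(\ell)-\lambda_0\ell$ is positive and nonincreasing, so $\Psi(\ell)/\ell$ is strictly decreasing. We claim that

$$\Phi(\ell)=\Psi(\ell)+d-2\qquad(0<\ell<\ell_*).\tag{8}$$

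Fix such an $\ell$ and $\delta>0$, and let $U_\rho=\{\|w\|\le\rho,\ K\le\rho^\ell\}$. For $\Pi\in\mathcal G$, the part of $U_\rho\cap\Pi$ with $\|w\|\le\rho^{1+\delta}$ has area exponent
$$(1+\delta)\,\Psi\big(\ell/(1+\delta)\big)>\Psi(\ell).$$
That part is negligible, and therefore
$$\int_{U_\rho\cap\Pi}\|w\|^{d-2}dw\ge\rho^{\Psi(\ell)+(1+\delta)(d-2)+o(1)}.$$
By polar coordinates and rotation invariance, $\operatorname{Vol}(U_\rho)$ is a constant times the Haar average of the left side. Fatou's lemma on $\mathcal G$ gives $\Phi(\ell)\le\Psi(\ell)+(1+\delta)(d-2)+\delta$. Letting $\delta\downarrow0$ and using Lemma D.1 proves (8).

For $\ell<\ell_*$, Eq. (8) gives $\Phi'(\ell)\le\lambda_0\le\lambda$. For $\ell\ge\ell_*$, we use that $\Phi(\ell)/\ell$ is nonincreasing by (2), and that (8) extends to $\ell_*$ by continuity:
$$\Phi'(\ell)\le\frac{\Phi(\ell)}{\ell}\le\frac{\Phi(\ell_*)}{\ell_*}=\lambda_0\Big(1+\frac{d-2}{\Psi(\ell_*)}\Big)\le\frac d2\,\lambda .$$
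Since $c(a)=\Phi'(2/a)$, the bound follows. □

## E CONSTRUCTIONS

This appendix proves the remaining results. For the polynomial models, $\mathcal W$ is the unit ball and $\omega=1$.

**Two operations.** Under Gaussian localization,

$$c_{K_1(w_1)+K_2(w_2)}=c_{K_1}+c_{K_2},\qquad c_{K^N}(a)=c_K(Na)/N.\tag{9}$$

The first identity holds because the joint sublevel set lies between two products of joint sublevel sets with comparable thresholds. The second follows from $\Phi_{K^N}(\ell)=\Phi_K(\ell/N)$.

*Proof of Corollary 4.* The analytic splitting lemma gives local coordinates in which $K=\|x\|^2+K_0(y)$, with $x\in\mathbb R^{d_1}$, $y\in\mathbb R^{d_0}$, and $K_0\ge0$. This change is bi-Lipschitz, so it preserves $\mathcal E$. By (9), $c(a)=\frac{d_1}2\mathbb 1\{a<1\}+c_{K_0}(a)$, where $c_{K_0}=0$ if $K_0\equiv0$. Apply Theorem 2 or the bound of Appendix D to $K_0$. □

**Lemma E.1** (One elevated regime). *Let $g(x,z)=\|x\|^{2p}-z^{2m}$ on $\mathbb R^n\times\mathbb R$, with integers $m>p\ge1$ and $n\ge2p$. The loss $g^2$ has*
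$$\Phi_{g^2}(\ell)=\begin{cases}n+1,&\ell\le4p,\\ 1+n\ell/(4p),&4p\le\ell\le4m,\\ 1+\ell/2+m(n/p-2),&\ell\ge4m.\end{cases}$$
*Its Gaussian profile is $\frac12$ on $(0,\frac1{2m})$, $\frac n{4p}$ on $(\frac1{2m},\frac1{2p})$, and $0$ afterwards.*

*Proof.* For $\ell<4p$, the loss constraint holds on the whole ball of radius $\rho$ when $\rho$ is small. For $\ell>4p$, put $\delta=\rho^{\ell/2}$. The conditions $|z|\le\rho$ and $|g|\le\delta$ imply $\|x\|\le\rho$ for small $\rho$. For fixed $z$, the volume of $\{x\mid|g|\le\delta\}$ is a constant times
$$(z^{2m}+\delta)^{n/(2p)}-(z^{2m}-\delta)_+^{n/(2p)}\asymp\delta\,(z^{2m}+\delta)^{n/(2p)-1}.$$
Since $n\ge2p$, its integral over $|z|\le\rho$ is comparable to $\rho\,\delta\,(\rho^{2m}+\delta)^{n/(2p)-1}$. This gives $\Phi_{g^2}$, and (2) gives the profile. □

*Proof of the lower bounds in Theorem 3.* Take $p=1$, $m\ge2$, and $n=d-1$. The loss $g^2$ has $\lambda=1/2$ and a Gaussian regime of value $(d-1)/4$. Hence $I_d^{\mathrm G}\ge(d-1)/2$.

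Next, take $K=\|w\|^2$ and $q=g^2+\|w\|^{4m+2}$. This pair satisfies Assumption 1 and has $\lambda=d/2$. For $2m<a<2m+1$, the second term of $q$ is $o(t^{-a})$ on $\{K\le1/t\}$. Lemma E.1 with $\rho=t^{-1/2}$ gives
$$\chi(a)=\tfrac12\Phi_{g^2}(2a)=\tfrac12\big(1+a+m(d-3)\big).$$
Thus $c(a)=(1+m(d-3))/2$, which is unbounded in $m$ when $d\ge4$. □

*Proof of Theorem 5.* Choose a positive integer $P$ such that all $p_j=P/(2b_j)$, $1\le j\le J$, are integers. Let $K_1=z^{4p_1}$. For $j\ge2$, let $K_j=g^2$ with $(p,m)=(p_j,p_{j-1})$ and a common large $n$.

The function $c_{K_1}(a/P)$ equals $1/(4p_1)$ on $(0,b_1)$ and $0$ afterwards. For $j\ge2$, the function $c_{K_j}(a/P)$ equals $1/2$ on $(0,b_{j-1})$, $n/(4p_j)$ on $(b_{j-1},b_j)$, and $0$ afterwards. The equation $\sum_jv_jc_{K_j}(a/P)=\sigma(a)$ is therefore triangular, with solution
$$v_j=\frac{4p_j}{n}\Big(\sigma_j-\frac12\sum_{i>j}v_i\Big)\quad(j\ge2),\qquad v_1=4p_1\Big(\sigma_1-\frac12\sum_{i>1}v_i\Big).$$
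Downward induction gives $v_j=O(1/n)$ for $j\ge2$. Hence all $v_j$ are positive rationals when $n$ is large.

Choose $N$ such that every $Nv_j$ is an integer. Let $K$ be the sum, in disjoint variables, of $Nv_j$ copies of $K_j^N$ for each $j$. By (9), its profile is $\sum_jv_jc_{K_j}(Na)=\sigma(La)$ with $L=NP$. The localizer $\|w\|^{2L}$ replaces $\mathcal E(\ell,\eta)$ by $\mathcal E(\ell,\eta/L)$, which gives the profile $\sigma$. □

*Proof of Proposition 6.* Put $M_0=\sum_i\alpha_i-1$ and $M_j=\sum_i\alpha_i\beta_i^j$ for $j\ge1$. Let $\tau_j(x)=x^j\tanh^{(j)}(x)/j!$. For every fixed $n\ge1$, Taylor's theorem gives

$$f(x;w)-\tanh x=\sum_{j<n}M_j\tau_j(x)+O(\|\beta\|^n),\tag{10}$$

uniformly for $|x|\le1$ and $w$ near $w^*$.

We first compute the regime. The coefficient of $x^s$ in $\tau_j$ is $\binom sj$ times that in $\tanh x$, which is nonzero for $s=1,3,5$. A polynomial of degree at most two that vanishes at these three points is zero. Hence $\tau_0,\tau_1,\tau_2$ are linearly independent. On $\|w-w^*\|\le\rho$, Eq. (10) with $n=3$ gives
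$$K+\rho^6\asymp M_0^2+M_1^2+M_2^2+\rho^6.$$
On the same ball,
$$M_2=H_0^{-1}\sum_{i\le H_0}\beta_i^2+O(\rho^3),\qquad\beta_1=H_0M_1-\sum_{i=2}^{H_0}\beta_i+O(\rho^2).$$
Consequently,
$$K+\rho^6\asymp M_0^2+M_1^2+\sum_{i=2}^{H_0}\beta_i^4+\rho^6.$$
Replacing $(\alpha_1,\beta_1)$ by $(M_0,M_1)$ is a local change of coordinates. For $4<\ell<6$, we obtain
$$\Phi(\ell)=\ell+(H_0-1)\ell/4+(2H-H_0-1).$$
By (2), $c(a)=(H_0+3)/4$ for $1/3<a<1/2$.

We next bound $\lambda$. Write $\beta=\rho\xi$, and let $\xi_i^*=\max\{i-H_0,0\}$. For $0\le j<m$, put $y_j=\sum_i\alpha_i\xi_i^j-\mathbb 1\{j=0\}$, so that $M_j=\rho^jy_j$. The map $y$ vanishes at $(\alpha^*,\xi^*)$. Its derivative there in $(\alpha_{H_0},\dots,\alpha_H)$ is an invertible Vandermonde matrix. Hence, in every neighborhood of $(\alpha^*,\xi^*)$, the set where $|y_j|\le\rho^{m-j}$ for all $j<m$ has volume at least a constant times $\rho^{m(m+1)/2}$.

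In the coordinates $(\alpha,\beta)$, this volume is multiplied by $\rho^H$, and the set can be placed in any given neighborhood of $w^*$. Eq. (10) with $n=m$ gives $K=O(\rho^{2m})$ on it. Therefore
$$\lambda\le\frac{H+m(m+1)/2}{2m}=\frac H{2m}+\frac{m+1}4.\qquad\square$$
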